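\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cn}[1]{|\!|\!|#1|\!|\!|}

\title[Operator learning under a mean-field measure]{Operator learning under a mean-field measure: divergence and a stable cluster closure for mixing spin dynamics}
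\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The transition operator of a many-body Markov process can be learned by starting short trajectories from a product measure, projecting onto cluster functions, and iterating the resulting matrix. We show that this iteration can diverge for rapidly mixing reversible dynamics on $\Z^2$, and that raising the cluster order can make the error exponentially larger. We then prove that grouping sites into blocks of a fixed size, and periodically lowering the cluster order, makes it converge exponentially. The convergence is uniform in time, in the number $d$ of sites and in the initial configuration. It holds for every product measure and every fixed lag time, for finite-range dynamics of finite spins on $\Z^D$ that either satisfy strong spatial mixing in its entropy form, with positive rates, or are attractive and exponentially ergodic. Under these assumptions, $\varepsilon^{-O(1)}\log d$ trajectories from a nondegenerate product measure give a matrix with $d\,\varepsilon^{-O(1)}$ entries that predicts all local observables, at all multiples of the lag time, with error $O(\varepsilon)$. The proof constructs a convergent cluster expansion of the transition operator without assuming weak coupling.
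\end{abstract}

\maketitle

\section{Introduction}
Galerkin methods such as extended dynamic mode decomposition \cite{WKR} and the dynamical Galerkin approximation \cite{TGDW} estimate a transition operator from short trajectories and reach longer times by taking powers of a matrix. For a system with $d$ sites, Khoo, Wang and Yang \cite{KWY} proposed a basis of \emph{cluster functions}, each depending on a few sites, and a compression of the matrix at a cost linear in $d$. In their prediction problems the trajectories start from a mean-field, that is, product, measure $\mu$. This choice needs no knowledge of equilibrium and makes the Gram matrix explicit. Their analysis concerns the compression of the exact matrix under the equilibrium measure $\pi$. They leave other measures and the Monte Carlo error as open problems.

The closest result on the iteration itself is due to Khoo, Li, Wang and Yang \cite{KLWY}. For reversible binary spin dynamics with a spectral gap, they show that connected clusters of order $O(\log^2(1/\varepsilon))$ give error $\varepsilon$ in $L^2(\pi)$ at all times, when the matrices are exact and formed under $\pi$. For the uniform measure they give numerical evidence. The low-degree approximation theory of \cite{CGMV} is also set at equilibrium.

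The change of measure is a real obstacle. Under $\pi$, the projection and the transition operator are contractions of the same Hilbert space, so the iteration is automatically stable. On $L^2(\mu)$ the transition operator can have norm exponential in $d$. One also wants predictions for initial laws far from equilibrium, which calls for error bounds in the supremum norm. We ask whether a matrix learned from mean-field data can be iterated indefinitely, with an error that depends on neither the dimension nor the initial law.

\subsection{Our contribution}
We consider single-site, finite-range dynamics of finite spins on subsets of $\Z^D$. Our results are as follows.
\begin{enumerate}
\item \textbf{The plain iteration can diverge.} For the two-dimensional Ising model at inverse temperature $1/3\leqslant\beta<\beta_c$, with uniform $\mu$ and a short lag time, the iteration is exponentially unstable as $d\to\infty$ at every cluster order (Theorem~\ref{thm:ising}). For a facilitated spin model and a suitable $\mu$, at every sufficiently long lag time, the error after two steps, maximized over system sizes, grows exponentially along a sequence of cluster orders (Theorem~\ref{thm:runge}).

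\item \textbf{A cluster expansion without weak coupling.} Assume strong spatial mixing in its entropy form with positive rates, or attractiveness with exponential ergodicity (Assumption~\ref{ass:mix}). Then the transition operator at a fixed large time contracts a seminorm that weights clusters of blocks exponentially in their size (Theorem~\ref{thm:contract}).

\item \textbf{A stable closure at every lag time.} Under the same assumption, a grouped and filtered iteration of order $O(k)$ has error $O(e^{-k})$ in the supremum norm on local observables, uniformly in time, in $d$ and in $\mu$ (Theorem~\ref{thm:main}). The filter is not needed at long lag times. Small perturbations of the rates, reversible or not, are allowed.

\item \textbf{Monte Carlo error and linear cost.} If in addition the marginals of $\mu$ are bounded below, then $\varepsilon^{-O(1)}\log d$ trajectories and $d\,\varepsilon^{-O(1)}$ matrix entries suffice for accuracy $\varepsilon$ (Theorem~\ref{thm:mc}).
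\end{enumerate}
Our mixing assumption is stronger than the spectral gap used in \cite{KLWY}. In return, the data are out of equilibrium, the initial law is arbitrary, and the cluster order is $O(\log(1/\varepsilon))$, so the basis has polynomial size.

Expansions of spin dynamics at weak coupling are classical \cite{HS,MN}, and finite-size criteria for ergodicity appear in \cite{MS}. For attractive systems, space-time coarse-graining of the monotone coupling goes well beyond weak coupling \cite{MO,LS,CDR}, and our attractive case follows that idea. Without monotonicity we use two other steps. First, in the spirit of Holley's free energy method \cite{Hol}, we follow a conditional relative entropy along a random backward light cone. This shows that the law of the \emph{whole} configuration forgets the initial state of one block. Second, we reorder the updates to show that these gains multiply over distant blocks.

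\subsection{Organization}
Section~\ref{sec:prelim} introduces the dynamics and the basis, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} proves its convergence. Section~\ref{sec:fail} contains the two counterexamples, and Section~\ref{sec:concl} concludes. The entropy estimate is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Local Markov process}
Let $\Lambda\subset\Z^D$ have $d$ sites, let $\cX$ be finite, and put $\Omega=\cX^\Lambda$. Distances are measured in $\ell^\infty$. Fix a range $\kappa\geqslant1$ and let $\cN(i)=\{j\in\Lambda:|i-j|\leqslant\kappa\}$. A \emph{local kernel at $i$} is an operator
\[
(T_if)(x)=\sum_{y\in\cX}r_{i,y}(x)f(x^{i,y}),
\]
where $x^{i,y}$ is $x$ with its $i$-th spin set to $y$, and $r_{i,\cdot}(x)$ is a probability vector depending only on $x_{\cN(i)}$. The generator and the transition operator are
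\[
\cL=\sum_{i\in\Lambda}(T_i-I),\qquad \cP_s=e^{s\cL}.
\]
Every single-site dynamics with bounded, finite-range rates has this form after a rescaling of time. Local kernels at distance greater than $\kappa$ commute.

We use the graphical construction \cite{Lig}. Each site carries a Poisson clock of rate one. If the set $\xi$ of rings in $[0,s]$ occurs at the sites $i_1,\dots,i_n$, in this order, put $\cP^\xi=T_{i_1}\cdots T_{i_n}$. Then $\cP_s=\E\,\cP^\xi$. The \emph{backward cluster} of $W\subset\Lambda$ is obtained by reading the rings from last to first and adding $\cN(i)$ whenever the ringing site $i$ belongs to the current set. If $f$ depends only on $W$, then $\cP^\xi f$ depends only on the backward cluster. By comparison with a branching process, every moment of its size is bounded in terms of $|W|,s,D,\kappa$.

\subsection{Block-cluster basis}
Tile $\Z^D$ by cubes of side $\ell$, called \emph{blocks}. Two blocks are adjacent if they touch, possibly at a corner. We write $B^{(r)}$ for the sites of $\Lambda$ in the $(2r+1)^D$ blocks centered at $B$.

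Let $\mu=\bigotimes_i\mu_i$ be a positive product measure, and let $E_B$ integrate out the spins in $B\cap\Lambda$ under $\mu$. For a finite set $S$ of blocks, define the Hoeffding projection
\[
\cD_S=\prod_{B\in S}(I-E_B)\prod_{B\notin S}E_B .
\]
These are orthogonal projections in $L^2(\mu)$ with sum $I$, and $\|\cD_Sf\|_\infty\leqslant2^{|S|}\|f\|_\infty$. They do not enlarge the set of sites on which a function depends. If $f$ depends only on the blocks in $A$, then $\cD_Sf=0$ unless $S\subset A$.

The \emph{order} $\sigma(S)$ is one of the following, with $\sigma(\emptyset)=0$:
\begin{itemize}
\item \textbf{Unrestricted clusters:} $\sigma_0(S)=|S|$.
\item \textbf{Connected clusters:} $\sigma_1(S)$ is the least size of a connected set of blocks containing $S$.
\end{itemize}
The Galerkin projection of order $k$ is $\Pi_k=\sum_{\sigma(S)\leqslant k}\cD_S$. For $\ell=1$, these choices correspond to the cluster spaces of \cite{KWY} and \cite{KLWY}. Grouping neighboring sites is suggested in \cite{KWY} as a way to improve accuracy. Here it provides stability.

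Call $A$ \emph{rooted in $S$} if $A\supset S$ and every connected component of $A$ meets $S$. Both orders are monotone, and
\begin{equation}\label{eq:order}
|S|\leqslant\sigma(S),\qquad \sigma(A)\leqslant\sigma(S)+|A|\quad\text{if $A$ is rooted in $S$}.
\end{equation}
At most $c_1^n$ sets of $n$ blocks are rooted in $S$, where $c_1=2^{3^D}$. Indeed, such a set is determined by exploring it from $S$ and recording which neighbors of each block belong to it.

Set $\theta_*=2+2\log(4c_1)$ and $b=3^{D+1}\theta_*/2$, and define
\[
\cn{f}=\sum_{S\neq\emptyset}e^{\sigma(S)+b|S|}\|\cD_Sf\|_\infty,\qquad \|f\|_*=\|f\|_\infty+\cn{f}.
\]
Directly from the definition,
\begin{equation}\label{eq:proj}
\cn{\Pi_kf}\leqslant\cn{f},\qquad \|f-\Pi_kf\|_\infty\leqslant e^{-k}\cn{f}.
\end{equation}
If $f$ depends only on the blocks in $A$, then
\begin{equation}\label{eq:local}
\|f\|_*\leqslant e^{\sigma(A)}(1+2e^b)^{|A|}\|f\|_\infty .
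\end{equation}
Thus bounded observables of bounded diameter, and averages of them, have $\cn{f}$ bounded independently of $d$.

\section{The filtered Galerkin iteration}\label{sec:alg}

\subsection{Evaluation of the transition moment matrix}
For each site choose an orthonormal basis of $L^2(\mu_i)$ containing the constant $1$, and let $\{\psi_u\}$ be the product basis. Write $S(u)$ for the set of blocks in which $\psi_u$ has a nonconstant factor. For a lag time $t>0$, the transition moment matrix and its estimator are
\[
M^t_\mu(u,v)=\langle\psi_u,\cP_t\psi_v\rangle_\mu,\qquad
\widehat M^t_\mu(u,v)=\frac1N\sum_{l=1}^N\psi_u(X_0^{(l)})\,\psi_v(X_t^{(l)}),
\]
where the $N$ trajectories are independent and start from $\mu$.

A \emph{mask of order $K$} is a set $\fM$ of pairs $(S',S)$ that contains all pairs with $\sigma(S\cup S')\leqslant K$. Keeping only the corresponding entries of $M_\mu^t$ gives the operator
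\begin{equation}\label{eq:G}
G=\sum_{(S',S)\in\fM}\cD_{S'}\cP_t\cD_S .
\end{equation}
The Galerkin operator $\Pi_K\cP_t\Pi_K$ is one example. We define $\widehat G$ in the same way from $\widehat M^t_\mu$, except that we set $\widehat G1=1$ exactly.

\subsection{Iteration}
Algorithm~\ref{alg} works at order $K$, and every $m$ steps it discards the clusters of order above a smaller number $k$. If $m=1$ and $\fM$ contains all pairs, it is the usual Galerkin iteration $g_n=(\Pi_k\cP_t)^n\Pi_kg$ in the block-cluster basis.

\begin{algorithm}[ht]
\caption{Filtered block-cluster iteration}\label{alg}
\begin{algorithmic}[1]
\Require Observable $g$; block side $\ell$; period $m$; orders $k\leqslant K$; the operator $G$ or $\widehat G$.
\Ensure Approximations $g_n$ of $\cP_{nt}g$.
\State Set $g_0=\Pi_kg$.
\State For $n\geqslant1$, set $g_n=\Pi_kGg_{n-1}$ if $m$ divides $n$, and $g_n=Gg_{n-1}$ otherwise.
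\end{algorithmic}
\end{algorithm}

For an initial law $\rho$, the predicted moment at time $nt$ is $\langle g_n\rangle_\rho$. Indicator functions $g$ give the local marginals of the evolved density.

\section{Theoretical results}\label{sec:theory}

\subsection{Mixing assumption}
Given a positive probability measure $\pi$ on $\Omega$, let $\Gamma_U$ be the kernel that resamples the spins in $U$ from $\pi$ conditionally on the others. For a law $\nu$, define
\[
H_U(\nu)=\KL(\nu\,|\,\nu\Gamma_U),\qquad H_i=H_{\{i\}} .
\]

\begin{assumption}[Mixing]\label{ass:mix}
There are constants $c_0\in(0,1)$ and $C_0\geqslant1$ for which one of the following holds.
\begin{itemize}
\item[(M1)] Every $T_i$ preserves a positive probability measure $\pi$. The conditional probability $\pi(x_i\mid x_{\Lambda\setminus i})$ depends only on $x_{\cN(i)}$ and is at least $c_0$. All $r_{i,y}(x)$ are at least $c_0$. For all $U\subset\Lambda$ and all $\nu$,
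\begin{equation}\label{eq:AT}
H_U(\nu)\leqslant C_0\sum_{i\in U}H_i(\nu).
\end{equation}
\item[(M2)] The spins take values in $\{0,1\}$, each $r_{i,1}$ is nondecreasing, and
$(\cP_sx_i)(\mathbf 1)-(\cP_sx_i)(\mathbf 0)\leqslant C_0e^{-c_0s}$ for all $i$ and $s$.
\end{itemize}
\end{assumption}

Inequality \eqref{eq:AT} is the approximate tensorization of entropy \cite{CMT}. It follows from a logarithmic Sobolev inequality that is uniform over regions and boundary conditions. For translation-invariant finite-range interactions, the latter is equivalent to Dobrushin--Shlosman strong mixing, and to a spectral gap that is uniform in the same sense \cite{SZ}. In particular, it holds at every temperature when $D=1$. Condition (M1) also holds for the heat-bath dynamics of the ferromagnetic Ising model at every $\beta<\beta_c$, by \cite{DSS,CLV}. These facts supply examples and are not used in the proofs.

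We use Assumption~\ref{ass:mix} only through the following quantity.

\begin{definition}[Forgetting coefficient]\label{def:delta}
Fix $\tau>0$ and a block $B$, and put $Q=B^{(2)}$. An \emph{environment} $\mathsf e$ is a finite list of arbitrary local kernels at sites outside $Q$, applied at distinct prescribed times in $(0,\tau]$. Let $\cP^{\mathsf e}$ be the transition operator over $[0,\tau]$ when the sites in $Q$ follow their clocks and kernels $T_i$, and the other sites follow $\mathsf e$. Define
\[
\delta=\delta(\tau,\ell)=\sup_{B,\mathsf e}\ \sup_{x=x'\text{ outside }B}\TV\big(\cP^{\mathsf e}(x,\cdot),\cP^{\mathsf e}(x',\cdot)\big).
\]
The total variation distance is taken on all of $\Omega$.
\end{definition}

\subsection{Main results}
Throughout this subsection we assume
\begin{equation}\label{eq:standing}
\ell\geqslant4\kappa e^2(2\kappa+1)^D\max(\tau,1),\qquad\text{and we put}\qquad p=(7\ell)^De^{-\ell/(4\kappa)} .
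\end{equation}
A \emph{chain} is a sequence of rings at increasing times in $[0,\tau]$ whose consecutive sites are within distance $\kappa$. It is \emph{long} if it has $n_0=\lceil\ell/(4\kappa)\rceil$ rings.

We will repeatedly grow a set from some $W\subset\Lambda$ along chains, forward or backward in time, gaining distance at most $\kappa$ per ring. Such a set can leave the $\ell/4$-neighborhood of $W$ only if there is a long chain within distance $\ell/2$ of $W$.

\begin{lemma}[Finite speed]\label{lem:speed}
A set of at most $(7\ell)^D$ sites contains a long chain with probability at most $p$. Let $S\neq\emptyset$ be a set of blocks, and let $A$ consist of $S$ and the blocks met by its backward cluster over a time at most $\tau$. Then $A$ is rooted in $S$. If $\theta\geqslant1$ satisfies
\begin{equation}\label{eq:theta}
c_1e^\theta p^{1/(2\cdot3^D)}\leqslant\tfrac12,
\end{equation}
then $\E e^{\theta|A|}\leqslant e^{3^{D+1}\theta|S|}$.
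\end{lemma}

\begin{proof}
By \eqref{eq:standing}, the expected number of long chains in $W$ is at most
$|W|((2\kappa+1)^D\tau)^{n_0}/n_0!\leqslant|W|e^{-n_0}$. This proves the first claim. The set $A$ is rooted in $S$ because $\ell\geqslant\kappa$.

Suppose $B\in A$ is neither in $S$ nor adjacent to $S$. Then some chain starts within distance $\kappa$ of $B$ and ends in a block of $S$. Its first $n_0$ rings form a long chain in $B^{(1)}$.

A given rooted set of size $n>2\cdot3^D|S|$ has at least $n/2$ blocks that are neither in $S$ nor adjacent to it. Sorting them by their coordinates modulo $3$, we find at least $n/(2\cdot3^D)$ whose sets $B^{(1)}$ are disjoint. By independence, $\PP(|A|=n)\leqslant c_1^np^{n/(2\cdot3^D)}$. Hence
$\E e^{\theta|A|}\leqslant e^{2\cdot3^D\theta|S|}+1\leqslant e^{3^{D+1}\theta|S|}$.
\end{proof}

\begin{lemma}[Forgetting one block]\label{lem:forget}
Under Assumption~\ref{ass:mix}, there are $C,c>0$, depending only on $D,c_0,C_0$, such that
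\[
\delta(\tau,\ell)\leqslant C\ell^D\big(e^{-c\tau}+\sqrt p\big).
\]
\end{lemma}

The proof is given in Appendix~\ref{app}. The next lemma shows that forgetting is multiplicative. It places no restriction on the support of $f$.

\begin{lemma}[Forgetting many blocks]\label{lem:product}
If $\delta+p\leqslant1$, then for every $f$ and every set $S'$ of blocks,
\[
\|\cD_{S'}\cP_\tau f\|_\infty\leqslant2^{|S'|}(\delta+p)^{|S'|/7^D}\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Choose $B_1,\dots,B_n\in S'$, with $n\geqslant|S'|/7^D$, whose coordinates agree modulo $7$. The sets $B_j^{(3)}$ are then disjoint. Put $Q_j=B_j^{(2)}$, and let $J$ be the set of $j$ for which $B_j^{(3)}\setminus Q_j$ contains no long chain. The events $\{j\notin J\}$ are independent and have probability at most $p$. They depend only on the rings outside $\bigcup_jQ_j$.

For $j\in J$, grow a set forward in time from $Q_j$. Whenever a site within distance $\kappa$ of the current set rings, assign that ring to \emph{cone $j$} and add the site to the set. All rings in $Q_j$ belong to cone $j$. Which other rings belong to it does not depend on the rings in $Q_j$. Since $j\in J$, the cone stays within distance $\ell/4$ of $Q_j$. Different cones are therefore more than $\ell$ apart.

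A ring that belongs to no cone is at distance greater than $\kappa$ from all earlier cone rings, so its kernel commutes with theirs. Consequently
\[
\cP^\xi=O\prod_{j\in J}F_j,
\]
where $F_j$ is the ordered product of the kernels in cone $j$, and $O$ is the ordered product of the remaining kernels. Now average over the rings in the sets $Q_j$, $j\in J$, with all other rings fixed. This leaves $O$ unchanged. It replaces $F_j$ by $\cP^{\mathsf e_j}$, where the environment $\mathsf e_j$ consists of the rings of cone $j$ outside $Q_j$.

For $j\in J$, neither $O$ nor any $\cP^{\mathsf e_{j'}}$ with $j'\neq j$ reads or changes a spin in $B_j$. These operators commute with $E_{B_j}$, so
\[
\prod_{j\in J}(I-E_{B_j})\;O\prod_{j\in J}\cP^{\mathsf e_j}
=O\prod_{j\in J}\big[(I-E_{B_j})\cP^{\mathsf e_j}\big].
\]
By Definition~\ref{def:delta}, each bracket has norm at most $2\delta$ on $L^\infty$. The remaining factors of $\cD_{S'}$ contribute at most $2^{|S'|-|J|}$. Averaging over the other rings gives the bound
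$2^{|S'|}\E\delta^{|J|}\leqslant2^{|S'|}(\delta+p)^n$.
\end{proof}

These estimates give the cluster expansion of the transition operator.

\begin{theorem}[Cluster expansion]\label{thm:contract}
There is $\delta_*>0$, depending only on $D$, such that if \eqref{eq:standing} holds and $\delta+p\leqslant\delta_*$, then
\[
\cn{\cP_\tau f}\leqslant\tfrac14\cn{f}\qquad\text{for all }f.
\]
This holds for both orders and every positive product measure. Under Assumption~\ref{ass:mix}, the hypothesis is satisfied by the least $\ell$ allowed in \eqref{eq:standing}, once $\tau$ exceeds a constant depending only on $D,\kappa,c_0,C_0$.
\end{theorem}

\begin{proof}
Put $\zeta=(\delta+p)^{1/(2\cdot7^D)}$. Choose $\delta_*$ so small that $2e^b\zeta\leqslant1/4$ and that \eqref{eq:theta} holds for $\theta_*$. Since $\cP_\tau$ fixes constants, it suffices to prove
$\cn{\cP_\tau f}\leqslant\frac14e^{\sigma(S)+b|S|}$ when $f$ depends only on $S\neq\emptyset$ and $\|f\|_\infty\leqslant1$.

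For $S'\neq\emptyset$, let $n(S')$ be the least size of a set that is rooted in $S$ and contains $S'$. We have $\cD_{S'}\cP^\xi f=0$ unless $S'\subset A$. By Lemma~\ref{lem:speed} and Markov's inequality,
\[
\|\cD_{S'}\cP_\tau f\|_\infty\leqslant2^{|S'|}\,\PP\big(|A|\geqslant n(S')\big)\leqslant2^{|S'|}e^{2b|S|-\theta_*n(S')}.
\]
The geometric mean of this bound and that of Lemma~\ref{lem:product} gives
\[
\|\cD_{S'}\cP_\tau f\|_\infty\leqslant(2\zeta)^{|S'|}e^{b|S|-\theta_*n(S')/2}.
\]
By \eqref{eq:order}, $\sigma(S')\leqslant\sigma(S)+n(S')$. At most $(2c_1)^n$ sets $S'$ have $n(S')=n$. Since $(2e^b\zeta)^{|S'|}\leqslant1/4$ and $2c_1e^{1-\theta_*/2}=1/2$, we obtain
\[
\cn{\cP_\tau f}\leqslant\tfrac14e^{\sigma(S)+b|S|}\sum_{n\geqslant1}2^{-n}=\tfrac14e^{\sigma(S)+b|S|}.
\]
The last assertion follows from Lemma~\ref{lem:forget}.
\end{proof}

The lag time $t$ of the data may be much shorter than $\tau$. The following lemma recovers $\cP_\tau$ on low-order clusters from short steps at a higher order. It needs no mixing assumption.

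\begin{lemma}[Composition of short steps]\label{lem:compose}
Let $\tau=mt$ and $\theta_m=2+\log(1+2e^b)+m\log9$. Suppose that \eqref{eq:theta} holds for $\theta_m$, that $k\geqslant1$, and that $K\geqslant(3^{D+1}\theta_m+4)k$. Then, for every mask of order $K$, every $f=\Pi_kf$ and $0\leqslant r\leqslant m$,
\[
\|(G^r-\cP_{rt})f\|_*\leqslant2e^{-3k}\cn{f}.
\]
\end{lemma}

\begin{proof}
Both operators fix constants. We may therefore consider one component, which depends only on a set $S\neq\emptyset$ with $\sigma(S)\leqslant k$, and normalize it so that $\|f\|_\infty\leqslant1$.

Split the rings in $[0,rt]$ into consecutive pieces $\xi_1,\dots,\xi_r$ of duration $t$. Let $G^{\xi_j}$ be \eqref{eq:G} with $\cP^{\xi_j}$ in place of $\cP_t$. By independence,
\[
(G^r-\cP_{rt})f=\E\big[G^{\xi_1}\cdots G^{\xi_r}f-\cP^{\xi_1}\cdots\cP^{\xi_r}f\big].
\]
The Hoeffding projections do not enlarge sets of sites. Hence every function produced in evaluating these products depends only on the backward cluster of $S$ over $[0,rt]$, and only pairs of subsets of $A$ contribute to \eqref{eq:G}.

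If $|A|\leqslant K-k$, then $\sigma(A)\leqslant K$. All these pairs are then in $\fM$, and the two products agree. In any case, each factor $G^{\xi_j}$ multiplies the supremum norm by at most $(\sum_{S'\subset A}2^{|S'|})^2=9^{|A|}$. By \eqref{eq:order}, \eqref{eq:local} and Lemma~\ref{lem:speed},
\[
\|(G^r-\cP_{rt})f\|_*
\leqslant2e^{\sigma(S)}\,\E\big[e^{(\theta_m-1)|A|};\,|A|>K-k\big]
\leqslant2e^{\sigma(S)}e^{k-K+3^{D+1}\theta_mk}
\leqslant2e^{-3k}e^{\sigma(S)}.
\]
Summing over the components proves the lemma.
\end{proof}

We can now state the error bound.

\begin{theorem}[Convergence uniform in time and dimension]\label{thm:main}
Suppose Assumption~\ref{ass:mix} holds, and let $t>0$. There are integers $\ell,m,C_1$, depending only on $t,D,\kappa,c_0,C_0$, with the following property. For every positive product measure, either order $\sigma$, every $k\geqslant1$ and every mask of order $K\geqslant C_1k$, Algorithm~\ref{alg} with the operator $G$ satisfies
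\begin{equation}\label{eq:main}
\sup_{n\geqslant0}\|g_n-\cP_{nt}g\|_\infty\leqslant5e^{-k}\cn{g}\qquad\text{for all }g.
\end{equation}
Moreover:
\begin{itemize}
\item one can take $m=1$ when $t$ exceeds a constant depending only on $D,\kappa,c_0,C_0$;
\item there is $\eta_0>0$, depending only on $t,D,\kappa,c_0,C_0$, such that the same conclusion holds for every dynamics whose local kernels are uniformly within total variation distance $\eta_0$ of the $T_i$.
\end{itemize}
\end{theorem}

Two comments on this bound precede the proof.
\begin{itemize}
\item[(1)] The norm is the supremum norm. One matrix therefore serves all initial laws, including point masses.
\item[(2)] The trajectory length, the block side and the period do not depend on the accuracy. Only the cluster order grows, in proportion to $\log(1/\varepsilon)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=mt$ and $\ell=\lceil vm(1+t)\rceil$. For large $\ell$ we have $\log p\leqslant-\ell/(8\kappa)$, while $\theta_m$ is affine in $m$. We can thus fix $v=v(D,\kappa)$ so that, for all $m$ and $t$, condition \eqref{eq:standing} holds, $p\leqslant\delta_*/4$, and \eqref{eq:theta} holds for $\theta_m$.

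The bound in Lemma~\ref{lem:forget} tends to zero as $m\to\infty$ with $t$ fixed. It also tends to zero as $t\to\infty$ with $m=1$. Choose $m$ so that it is at most $\delta_*/4$, and put $C_1=\lceil3^{D+1}\theta_m+4\rceil$.

If the kernels are perturbed by $\eta_0$, coupling the updates in $Q$ shows that $\delta$ increases by at most $2\eta_0\tau(5\ell)^D$. Choose $\eta_0$ so that this is at most $\delta_*/2$. Theorem~\ref{thm:contract} and Lemma~\ref{lem:compose} then apply to both dynamics.

From now on, the only property of $G$ that we use is
\begin{equation}\label{eq:consistent}
\|(G^r-\cP_{rt})f\|_*\leqslant4e^{-3k}\cn{f}\qquad\text{for }f=\Pi_kf,\quad0\leqslant r\leqslant m .
\end{equation}
Note that $4e^{-3k}\leqslant\min(1/4,e^{-k})$. Let $f_j=g_{jm}$, so that $f_{j+1}=\Pi_kG^mf_j$. Theorem~\ref{thm:contract} and \eqref{eq:consistent} give $\cn{G^mf_j}\leqslant\frac12\cn{f_j}$. By \eqref{eq:proj}, it follows that $\cn{f_j}\leqslant2^{-j}\cn{g}$ and
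\[
\|f_{j+1}-\cP_\tau f_j\|_\infty
\leqslant\|(I-\Pi_k)G^mf_j\|_\infty+\|(G^m-\cP_\tau)f_j\|_\infty
\leqslant\tfrac32\,2^{-j}e^{-k}\cn{g}.
\]
The true transition operators contract the supremum norm. Summing these errors together with the error of $g_0=\Pi_kg$ gives
$\|f_j-\cP_{j\tau}g\|_\infty\leqslant4e^{-k}\cn{g}$. Finally, if $n=jm+r$ with $0\leqslant r<m$, then $g_n=G^rf_j$, and \eqref{eq:consistent} adds at most $e^{-k}\cn{g}$.
\end{proof}

\subsection{Monte Carlo error and complexity}

\begin{theorem}\label{thm:mc}
In the setting of Theorem~\ref{thm:main}, suppose that $\mu_i(y)\geqslant\mu_{\min}>0$ for all $i,y$, and let $\varepsilon,\alpha\in(0,1/2)$. Use connected clusters, the orders $k=\lceil\log(5/\varepsilon)\rceil$ and $K=C_1k$, and the smallest mask of order $K$. There is $C$, depending only on $t,D,\kappa,c_0,C_0,\mu_{\min}$, such that if
\[
N\geqslant\varepsilon^{-C}\log(2d/\alpha),
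\]
then, with probability at least $1-\alpha$, Algorithm~\ref{alg} with the operator $\widehat G$ satisfies
\[
\|g_n-\cP_{nt}g\|_\infty\leqslant\varepsilon\cn{g}\qquad\text{for all $g$ and all $n\geqslant0$}.
\]
The matrix of $\widehat G$ has at most $d\varepsilon^{-C}$ nonzero entries. It is formed from the trajectories in at most $dN\varepsilon^{-C}$ arithmetic operations.
\end{theorem}

\begin{proof}
Fix $S\neq\emptyset$. If $\sigma_1(S\cup S')\leqslant K$, then $S'$ lies in a connected set of at most $K$ blocks that contains a fixed block of $S$. There are at most $K(2c_1)^K$ such sets $S'$. Similarly, at most $dK(2c_1)^K$ nonempty sets $S$ have $\sigma_1(S)\leqslant K$ and $\cD_S\neq0$.

Each of these sets carries at most $|\cX|^{K\ell^D}\leqslant\mu_{\min}^{-K\ell^D}$ basis functions. These functions are bounded by $\mu_{\min}^{-K\ell^D/2}$, and their weight in $\cn{\cdot}$ is at most $e^{(1+b)K}$. Also, $|\langle\psi_v,f\rangle_\mu|\leqslant\|\cD_{S(v)}f\|_\infty$.

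Hence there is $Z=e^{O(K)}$ with the following properties. At most $dZ$ entries are estimated. Each is an average of variables that are bounded by $Z$ and computable in $Z$ operations. In the operator norm induced by $\|\cdot\|_*$ we have $\|G\|\leqslant Z$, and $\|\widehat G-G\|\leqslant\eta Z$ whenever all entries are accurate to $\eta$.

Take $\eta=e^{-3k}/(m(2Z)^m)$. By Hoeffding's inequality, all entries have this accuracy with probability at least $1-\alpha$ once $N\geqslant2Z^2\eta^{-2}\log(2dZ/\alpha)$. On this event, telescoping gives $\|\widehat G^r-G^r\|\leqslant e^{-3k}$ for $r\leqslant m$. Both operators fix constants, and $\|f\|_*\leqslant2\cn{f}$ when $\langle f\rangle_\mu=0$. Together with Lemma~\ref{lem:compose}, this proves \eqref{eq:consistent} for $\widehat G$, and \eqref{eq:main} follows. Since $Z$ and $1/\eta$ are polynomial in $1/\varepsilon$, the stated bounds hold.
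\end{proof}

\section{Divergence of the plain iteration}\label{sec:fail}
In this section $\ell=1$ and $\sigma=\sigma_0$, so $\Pi_k$ projects onto sums of functions of at most $k$ sites. The iteration $(\Pi_k\cP_t)^n$ is the prediction scheme of \cite{KWY} at cluster order $k$, with exact entries and no compression. The set $\Lambda$ is a square in $\Z^2$, and $j\sim i$ denotes nearest neighbors in $\Lambda$.

\subsection{Short lag times: the Ising model}
Let $\cX=\{\pm1\}$ and let $\mu$ be uniform. Let $T_i$ resample $x_i$ with mean $\tanh(\beta\sum_{j\sim i}x_j)$, and write $\bar x=d^{-1}\sum_ix_i$. Define the linear response on the infinite lattice by
\[
\chi(t)=\sum_{j\in\Z^2}\langle x_j,\cP_tx_0\rangle_\mu .
\]
The sum converges absolutely, because the backward cluster has finite mean size.

\begin{theorem}\label{thm:ising}
For all $k,n\geqslant1$ and $t>0$, the prediction from the all-plus configuration satisfies
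\[
\lim_{d\to\infty}\big((\Pi_k\cP_t)^n\bar x^{\,k}\big)(\mathbf 1)=\chi(t)^{kn}.
\]
If $\beta\geqslant1/3$, then $\chi(t)>1$ for all sufficiently small $t$.
\end{theorem}

The true moment lies in $[-1,1]$. Since $\beta_c=0.4406\ldots$, the instability occurs inside the regime of Theorem~\ref{thm:main}.

\begin{proof}
Write $x_W=\prod_{i\in W}x_i$, and let $\|f\|_{(1)}$ be the sum of the absolute coefficients of $f$ in this basis. If $|f|\leqslant1$ and $f$ depends on $s$ sites, then $\|\Pi_kf\|_{(1)}\leqslant(s+1)^k$. By the moment bounds for backward clusters, $F=\Pi_k\cP_t$ is bounded for $\|\cdot\|_{(1)}$ on the range of $\Pi_k$, uniformly in $\Lambda$.

Call a set of $k$ sites \emph{$R$-dilute} if its points are at distance greater than $R$ from one another and from $\Z^2\setminus\Lambda$. We show by induction on $n\geqslant0$ that $(F^nx_W)(\mathbf 1)\to\chi(t)^{kn}$ as $R\to\infty$, uniformly over $R$-dilute sets $W$. The case $n=0$ is clear.

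For $i\in W$, let $\mathcal A_i$ be the event that the backward cluster of $i$ stays within distance $R/4$ of $i$, and put $u_i=\E[\cP^\xi x_i;\mathcal A_i]$. The balls are disjoint, so
\[
\E\Big[\cP^\xi x_W;\bigcap_{i\in W}\mathcal A_i\Big]=\prod_{i\in W}u_i .
\]
By Cauchy--Schwarz and the moment bounds, the complementary event contributes $o(1)$ to $Fx_W$ in $\|\cdot\|_{(1)}$.

Each $u_i$ is odd under the global spin flip and therefore has no constant term. The $k$ functions $u_i$ depend on disjoint sets of sites. Hence $\Pi_k\prod_iu_i=\prod_i\Pi_1u_i$. This is a combination of monomials on $R/2$-dilute sets. Its coefficients have bounded absolute sum, and their sum tends to $\chi(t)^k$. This completes the induction.

The function $\bar x^{\,k}$ is an average of monomials of degree at most $k$. For fixed $R$, all but a vanishing fraction of them are on $R$-dilute sets. This proves the limit.

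For small $t$, the origin does not ring with probability $1-t+O(t^2)$, and then $\cP^\xi x_0=x_0$. With probability $t+O(t^2)$, it rings once and its neighbors do not ring. Then $\cP^\xi x_0=\tanh(\beta\sum_{j\sim0}x_j)$, whose linear coefficients sum to $\tanh2\beta+\frac12\tanh4\beta$. The remaining event has probability $O(t^2)$ and contributes $o(t)$ by H\"older's inequality. Thus
\[
\chi(t)=1+t\big(\tanh2\beta+\tfrac12\tanh4\beta-1\big)+o(t).
\]
The coefficient of $t$ is increasing in $\beta$ and exceeds $0.01$ at $\beta=1/3$.
\end{proof}

\subsection{Long lag times: a facilitated spin model}
In Theorem~\ref{thm:ising} the observable changes with $k$ and the number of steps is large. In the next example the observable depends on one site, there are two steps, and the initial law is $\mu$ itself.

Let $\cX=\{0,1\}$, $\Lambda_n=\{0,\dots,n-1\}^2$ and $0<a\leqslant1/10$. With probability $a+\frac18\sum_{j\sim i}x_j$, the kernel $T_i$ resamples $x_i$ from $\mathrm{Bernoulli}(1-a)$. Otherwise it does nothing. This dynamics is reversible for a product measure, and it satisfies (M1) with $c_0=a^2$ and $C_0=1$. Put $h_i=1-x_i/(1-a)\in[-1,1]$, and let $\mu$ be the product measure with $\langle h_i\rangle_\mu=9/10$.

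\begin{theorem}\label{thm:runge}
There is $a>0$ such that, for every lag time $t\geqslant1/a$,
\[
\limsup_{k\to\infty}\Big(\sup_n\big|\langle(\Pi_k\cP_t)^2h_0\rangle_\mu\big|\Big)^{1/k}\geqslant\frac{10}9,
\]
where the supremum runs over the squares $\Lambda_n$. The true value $\langle\cP_{2t}h_0\rangle_\mu$ lies in $[-1,1]$.
\end{theorem}

The proof uses a duality of the type studied in \cite{SL}, and a space-filling tree in the spirit of Bouch's construction of complex-time singularities \cite{Bou}.

\begin{proof}
\textbf{Step 1: Duality.} Write $h_W=\prod_{i\in W}h_i$. From $x_j=(1-a)(1-h_j)$ and $x_jh_j=-a(1-h_j)$ we get
\[
\cL h_W=-a|W|h_W+\frac{1-a}8\sum_{\substack{i\in W,\ j\notin W\\ j\sim i}}(h_{W\cup j}-h_W)
+\frac a8\sum_{\substack{i,j\in W\\ j\sim i}}(h_{W\setminus j}-h_W).
\]
Thus $\cP_th_0=\E[h_{W_t};\text{alive}]$ for a set-valued process with $W_0=\{0\}$. Each site of $W_s$ adds each neighbor at rate $(1-a)/8\geqslant1/10$, removes each neighbor at rate $a/8$, and kills the process at rate $a$. We construct it from independent Poisson marks of these three kinds, and call the marks of the first kind arrows.

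The set never becomes empty. Starting it from any site $i$ gives $|\cP_th_i|\leqslant e^{-at}$. For $t\geqslant1/a$, the law $\nu=\mu\cP_t$ therefore satisfies
\begin{equation}\label{eq:half}
\nu(x_i=1)\geqslant(1-a)(1-e^{-1})\geqslant\tfrac12 .
\end{equation}

\textbf{Step 2: Filling a square in bounded time.} Consider growth by arrows of rate $1/10$ alone, started at the lower left corner of a square. Fix an integer $L\geqslant2$, and choose $s_0$ so that a square of side $L$ is filled by time $s_0$ with probability at least $1/2$. Put $s_j=s_{j-1}+2^{-j}$. Let $q_j$ be the probability that a square of side $2^jL$ is filled by time $s_j$, using only arrows inside it.

The lower left corners of its four quarters are joined by a tree with $n_j=3\cdot2^{j-1}L$ edges. Order the edges so that each starts at a site already reached. Divide an initial interval of length $2^{-j}$ into $n_j$ equal parts, and require an arrow on the $l$-th edge in the $l$-th part. After that, fill the four quarters independently. This gives
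\[
q_j\geqslant\Big(\frac{2^{-j}}{20n_j}\Big)^{n_j}q_{j-1}^4,
\qquad\text{and hence}\qquad
\frac{-\log q_j}{(2^jL)^2}\leqslant\frac{\log2}{L^2}+\frac2L\sum_{l\geqslant1}2^{-l}\log(30\cdot4^lL).
\]
Fix $L$ so that the right side is at most $0.05$. Put $t_1=s_0+1$ and $a=1/(40t_1)$.

Let $t\geqslant1/a$ and $n=2^jL$. With probability at least $e^{-t}$, the dual process does not jump before time $t-t_1$. With probability at least $e^{-2at_1n^2}$, the remaining time contains no removal or killing mark. The arrows are independent of these marks. Therefore
\begin{equation}\label{eq:fill}
\PP(W_t=\Lambda_n,\ \text{alive})\geqslant e^{-t-0.1n^2}.
\end{equation}

\textbf{Step 3: A generating function.} Let $y_k=\langle(\Pi_k\cP_t)^2h_0\rangle_\mu=\langle\Pi_k\cP_th_0\rangle_\nu$, and put $y_{-1}=0$. Expanding each $h_i$ around its $\mu$-mean gives the polynomial identity
\[
\Phi_n(w):=\sum_{k\geqslant0}(y_k-y_{k-1})w^k
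=\E\Big[\Big\langle\prod_{i\in W_t}\big(0.9+w(h_i-0.9)\big)\Big\rangle_\nu;\ \text{alive}\Big].
\]
At $w=-0.9$, the $i$-th factor equals $0.81$ if $x_i=0$ and is at least $1.71$ if $x_i=1$. By \eqref{eq:half} and Jensen's inequality, the $\nu$-average is at least $(0.81\cdot1.71)^{|W_t|/2}\geqslant e^{0.15|W_t|}$. By \eqref{eq:fill},
\[
\Phi_n(-0.9)\geqslant e^{-t+0.05n^2}\qquad\text{for }n=2^jL,
\]
which is unbounded.

On the other hand, $|y_k-y_{k-1}|\leqslant\E(2|W_t|)^k$. By comparison with a branching process, $\sup_n|y_k|$ is finite for each $k$. If the limit superior in the theorem were less than $10/9$, then $\Phi_n(-0.9)$ would be bounded in $n$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under a mean-field measure, rapid mixing and a high cluster order do not guarantee that the Galerkin iteration is accurate. Under Assumption~\ref{ass:mix}, grouping and filtering give a linear model that is accurate at all multiples of the lag time and for all initial laws. Its size is linear in $d$ and polynomial in the inverse accuracy, and it is learned from a number of short trajectories that is logarithmic in $d$.

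Several questions remain open. Our block sides and exponents are far too large to guide a computation. We do not know whether the filter can be dropped at short lag times when the blocks are large. The proofs use finite spins and the polynomial growth of $\Z^D$. They do not cover Langevin dynamics, graphs of exponential growth, or committor problems in metastable systems.

\appendix
\section{Proof of Lemma~\ref{lem:forget}}\label{app}

\subsection{Supporting results}

\begin{proposition}\label{prop:entropy}
Under (M1), the following hold for every law $\nu$ and every $U\subset\Lambda$.
\begin{enumerate}
\item[(a)] $H_U(\nu)\leqslant|U|\log(1/c_0)$, and $H_U(\nu)\leqslant H_{U'}(\nu)$ whenever $U\subset U'$.
\item[(b)] If $T$ is any local kernel at a site at distance greater than $\kappa$ from $U$, then $H_U(\nu T)\leqslant H_U(\nu)$.
\item[(c)] If $i\in U$, then $H_U(\nu T_i)\leqslant H_U(\nu)-c_0H_i(\nu)$.
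\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first bound follows from $\pi(x_U\mid x_{\Lambda\setminus U})\geqslant c_0^{|U|}$. The second follows from the chain rule
\begin{equation}\label{eq:chain}
H_{U'}(\nu)=H_U(\nu)+H_{U'}(\nu\Gamma_U),\qquad U\subset U'.
\end{equation}

(b) If two configurations agree outside $U$, the ratio of their $\pi$-probabilities is a product of ratios of one-site conditional probabilities at sites of $U$. Hence $\Gamma_U$ reads only spins within distance $\kappa$ of $U$, and it commutes with $T$. By data processing,
$H_U(\nu T)=\KL(\nu T\,|\,\nu\Gamma_UT)\leqslant H_U(\nu)$.

(c) Since $T_i\Gamma_i=\Gamma_i$, identity \eqref{eq:chain} gives
\[
H_U(\nu)-H_U(\nu T_i)=H_i(\nu)-H_i(\nu T_i).
\]
The lower bound on $r_{i,y}$ allows us to write $T_i=c_0\Gamma_i+(1-c_0)T'$, where $T'$ is a Markov kernel that changes only $x_i$ and preserves $\pi$. Then $\Gamma_iT'=\Gamma_i$. Convexity and data processing give
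\[
H_i(\nu T_i)\leqslant(1-c_0)\KL(\nu T'\,|\,\nu\Gamma_iT')\leqslant(1-c_0)H_i(\nu).\qedhere
\]
\end{proof}

\subsection{Completion of the proof}
Fix a block $B$, an environment, and configurations $x,x'$ that agree outside $B$. Put $U=B^{(1)}$ and $Q=B^{(2)}$. Let $\mathcal C$ be the event that $Q$ contains no long chain, so that $\PP(\mathcal C^c)\leqslant p$.

Run the processes from $x$ and $x'$ with the same rings and the same update randomness. A new disagreement can appear only at an updated site within distance $\kappa$ of an existing one. On $\mathcal C$, the two processes therefore agree outside $U$ at time $\tau$.

\begin{proof}[Proof under (M1)]
Let $\nu_s$ be the law at time $s$ of the process started from $x$, conditionally on the rings in $Q$. It depends only on the rings up to time $s$.

\textbf{Step 1: A backward cone.} Put $V_\tau=U$ and read the rings in $Q$ backward in time. Whenever a site within distance $\kappa$ of the current set rings, add that site. Let $V_s$ be the set obtained from the rings in $(s,\tau]$. It decreases as $s$ increases. Define
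\[
\mathcal G_s=\{\dist(V_s,\Lambda\setminus Q)>\kappa\},\qquad
\Psi(s)=\mathbf 1_{\mathcal G_s}H_{V_s}(\nu_s).
\]
The events $\mathcal G_s$ increase with $s$, the event $\mathcal G_\tau$ always holds, and $\mathcal C\subset\mathcal G_0$. The process $\Psi$ is piecewise constant, and $0\leqslant\Psi\leqslant\bar H:=(5\ell)^D\log(1/c_0)$.

\textbf{Step 2: Jumps of $\Psi$.} We apply Proposition~\ref{prop:entropy} to an update at site $i$ and time $s$.
\begin{itemize}
\item If it belongs to the environment, or is a ring with $\dist(i,V_s)>\kappa$, then $V_{s-}=V_s$. By (b) and the definition of $\mathcal G_s$, the value of $\Psi$ does not increase.
\item If it is a ring with $i\in V_s$, then again $V_{s-}=V_s$. By (c), $\Psi$ decreases by at least $c_0\mathbf 1_{\mathcal G_s}H_i(\nu_{s-})$.
\item For any other ring, $V_{s-}=V_s\cup\{i\}$. By (a) and (c),
\[
H_{V_s}(\nu_s)\leqslant H_{V_{s-}}(\nu_s)\leqslant H_{V_{s-}}(\nu_{s-}).
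\]
Thus $\Psi$ can increase only if the indicator changes from $0$ to $1$. This happens at most once, and only on $\mathcal C^c$.
\end{itemize}

\textbf{Step 3: Averaging.} Neither $\nu_{s-}$ nor $V_s$ depends on a ring at time $s$. By the Mecke formula for the Poisson process, the expected sum over the rings $(i,s)$ with $i\in V_s$ may be replaced by the integral $\int\mathrm ds\sum_{i\in V_s}$. With $\gamma=c_0/C_0$, we obtain
\[
e^{\gamma\tau}\E\Psi(\tau)\leqslant\bar H+e^{\gamma\tau}\bar Hp
+\int_0^\tau e^{\gamma s}\,\E\Big[\mathbf 1_{\mathcal G_s}\Big(\gamma H_{V_s}(\nu_s)-c_0\sum_{i\in V_s}H_i(\nu_s)\Big)\Big]\mathrm ds .
\]
The integrand is nonpositive by \eqref{eq:AT}. Therefore
\[
\E H_U(\nu_\tau)\leqslant\bar H(e^{-\gamma\tau}+p).
\]
The same bound holds for the conditional law $\nu'_\tau$ started from $x'$.

\textbf{Step 4: Total variation.} On $\mathcal C$, the laws $\nu_\tau$ and $\nu'_\tau$ have the same marginal outside $U$, so $\nu_\tau\Gamma_U=\nu'_\tau\Gamma_U$. Pinsker's inequality gives
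\[
\TV(\nu_\tau,\nu'_\tau)\leqslant\mathbf 1_{\mathcal C^c}+\sqrt{H_U(\nu_\tau)/2}+\sqrt{H_U(\nu'_\tau)/2}.
\]
Averaging over the rings and using Jensen's inequality, we conclude that
\[
\delta\leqslant\min(p,1)+\sqrt{2\bar H(e^{-\gamma\tau}+p)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof under (M2)]
Attach an independent uniform variable to each ring, and set the spin to $1$ exactly when this variable is at most $r_{i,1}$. Run the original dynamics on $\Lambda$ with the same rings and variables in $Q$ as the process with the environment. On $\mathcal C$ the backward cluster of $U$ stays in $Q$. From a common initial configuration, the two dynamics then agree on $U$ at time $\tau$.

In the original dynamics, the processes from $x$ and $x'$ lie between those from $\mathbf 0$ and $\mathbf 1$. They disagree somewhere in $U$ at time $\tau$ with probability at most $|U|C_0e^{-c_0\tau}$. Combining this with the agreement outside $U$ gives
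\[
\delta\leqslant\min(p,1)+(3\ell)^DC_0e^{-c_0\tau}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bou} G.~Bouch, \emph{Complex-time singularity and locality estimates for quantum lattice systems}, J. Math. Phys. 56 (2015).

\bibitem{CMT} P.~Caputo, G.~Menz and P.~Tetali, \emph{Approximate tensorization of entropy at high temperature}, Ann. Fac. Sci. Toulouse Math. 24 (2015).

\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan, \emph{Low-degree learning from localization schemes}, arXiv:2604.06109 (2026).

\bibitem{CLV} Z.~Chen, K.~Liu and E.~Vigoda, \emph{Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion}, Proc. STOC (2021).

\bibitem{CDR} N.~Crawford and W.~De Roeck, \emph{Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-reversible perturbations}, Ann. Henri Poincar\'e 19 (2018).

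\bibitem{DSS} J.~Ding, J.~Song and R.~Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields 186 (2023).

\bibitem{Hol} R.~Holley, \emph{Free energy in a Markovian model of a lattice spin system}, Comm. Math. Phys. 23 (1971).

\bibitem{HS} R.~Holley and D.~Stroock, \emph{Dual processes and their application to infinite interacting systems}, Adv. Math. 32 (1979).

\bibitem{KLWY} Y.~Khoo, B.~Li, Y.~Wang and S.~Yang, \emph{Learning observable propagation with sparse local moments}, arXiv:2611.18448 (2026).

\bibitem{KWY} Y.~Khoo, Y.~Wang and S.~Yang, \emph{Fast operator learning for mapping correlations}, arXiv:2512.09286 (2025).

\bibitem{Lig} T.~M.~Liggett, \emph{Interacting Particle Systems}, Springer, 1985.

\bibitem{LS} E.~Lubetzky and A.~Sly, \emph{Information percolation and cutoff for the stochastic Ising model}, J. Amer. Math. Soc. 29 (2016).

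\bibitem{MN} C.~Maes and K.~Neto\v{c}n\'y, \emph{Spacetime expansions for weakly coupled interacting particle systems}, J. Phys. A 35 (2002).

\bibitem{MS} C.~Maes and S.~Shlosman, \emph{When is an interacting particle system ergodic?}, Comm. Math. Phys. 151 (1993).

\bibitem{MO} F.~Martinelli and E.~Olivieri, \emph{Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case}, Comm. Math. Phys. 161 (1994).

\bibitem{SZ} D.~Stroock and B.~Zegarli\'nski, \emph{The logarithmic Sobolev inequality for discrete spin systems on a lattice}, Comm. Math. Phys. 149 (1992).

\bibitem{SL} A.~Sudbury and P.~Lloyd, \emph{Quantum operators in classical probability theory. II. The concept of duality in interacting particle systems}, Ann. Probab. 23 (1995).

\bibitem{TGDW} E.~H.~Thiede, D.~Giannakis, A.~R.~Dinner and J.~Weare, \emph{Galerkin approximation of dynamical quantities using trajectory data}, J. Chem. Phys. 150 (2019).

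\bibitem{WKR} M.~O.~Williams, I.~G.~Kevrekidis and C.~W.~Rowley, \emph{A data-driven approximation of the Koopman operator: extending dynamic mode decomposition}, J. Nonlinear Sci. 25 (2015).

\end{thebibliography}

\end{document}
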